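\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Env}{\mathcal{E}_c}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\ord}{ord}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]

\title{Activation Energies for Bayesian Learning in Metastable Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
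\maketitle

\begin{abstract}
A trajectory trapped in one well of a metastable diffusion carries information about the other wells, because a statistical model ties their dynamics together. How long does it take to extract this information, and how large can the model be before it is no faster than waiting for a transition? We answer these questions for polynomial drifts of degree $n$ at temperature $\eps$, in any dimension. When $n\eps\to c$, learning obeys an Arrhenius law of its own. Its activation energy, and the exact exponential rate of posterior contraction, are given by an obstacle problem for plurisubharmonic functions, and no estimator does better. There is a critical value of $c$ below which the drift is learned exponentially sooner than the first transition, and above which it cannot be. We compute it for the quartic double well. We also show that, for small $c$, restarting in several wells divides the activation energy by the Waldschmidt constant of their minima, and that the wells share out parameter space in proportions given by a Monge--Amp\`ere measure.
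\end{abstract}

\section{Introduction}
A metastable system reveals itself unevenly. A long record of its motion says a great deal about the bottom of the occupied well, exponentially less about the walls, and nothing directly about the other wells. Adams \& Mukherjee \cite{AM} studied how a posterior may nevertheless concentrate during a window of time $[\underline t,\overline t]$ preceding the first transition, and named this \emph{metaconsistency}. The right end of their window is set by the exit time. This is of order $e^{H/\eps}$ for a well of depth $H$ at temperature $\eps$, as is the inverse spectral gap. The left end depends on the Fisher information of a single well, which they assume to be non-degenerate, in models with no more parameters than state variables.

In a large model the information of a single well has exponentially small eigenvalues, and it is not clear that the window exists. This suggests the following question.
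\begin{center}
\emph{What is the activation energy $\lim\eps\log\underline t$ of learning, and when is it smaller than the barrier $H$?}
\end{center}
We answer it for polynomial drifts, the class from which the examples of \cite{AM} are drawn. The decisive scale for the degree turns out to be $n\sim c/\eps$. Our contributions are:
\begin{itemize}
\item A two-sided description of the posterior covariance, up to polynomial factors, which holds at all times simultaneously and needs neither ergodicity nor reversibility (Theorem \ref{thm:pathwise});
\item The exact exponential rate of posterior contraction at every point, visited or not, with a matching lower bound for all estimators (Theorem \ref{thm:rate});
\item An Arrhenius law for learning, with a sharp threshold in $c$ for the existence of the window (Theorem \ref{thm:arrhenius}), in closed form for the double well of \cite{AM} (Proposition \ref{prop:quartic});
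\item For the proposal in \cite{AM} of restarting in each well, the exact gain as $c\to0$ (Theorem \ref{thm:restart}), and a splitting of parameter space of the kind assumed there, with the dimensions of its summands (Theorem \ref{thm:split}).
\end{itemize}

The rest of this section fixes notation and reviews earlier work. Sections \ref{sec:pathwise} \& \ref{sec:rate} treat general drifts. Section \ref{sec:gradient} applies them to multi-well potentials, and Section \ref{sec:restart} concerns restarts. Appendix \ref{sec:pluri} states the results that we use from pluripotential theory.

\subsection{Setup and notation}
Let $K\subset\R^d$ be compact and convex with non-empty interior. It is the region on which the drift is to be learned. Let $\Pn$ be the space of real polynomials of degree at most $n$, let $N=\dim\Pn$, and let $\Theta_n=\Pn^d$. Fix a locally Lipschitz vector field $V$ which agrees on $K$ with a polynomial field $\theta_0$, and take $n\ge\max\{1,\deg\theta_0\}$. The model is
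\[
dX_t=V_\theta(X_t)\,dt+\sigma\,dW_t,\qquad V_\theta=\theta\,1_K+V\,1_{K^c},\qquad \theta\in\Theta_n,
\]
with $0<\sigma\le1$ and temperature $\eps=\sigma^2/2$. We assume that the true process, with law $\pr=\pr_{\theta_0}$, does not explode. The laws $\pr_\theta^t$ of the path on $[0,t]$ are then defined by Girsanov's theorem. The drift outside $K$ never enters the likelihood.

Write $T_t(A)=\int_0^t1_A(X_s)\,ds$ for the occupation measure. For $f\in\Pn$ and $1\le j\le d$ put
\[
I_t(f)=\sigma^{-2}\int_Kf^2\,dT_t,\qquad M^j_t(f)=\sigma^{-1}\int_0^t(1_Kf)(X_s)\,dW^j_s .
\]
The quadratic form $I_t$ is the observed Fisher information, and
\begin{equation}\label{eq:lik}
\frac{d\pr^t_\theta}{d\pr^t_{\theta_0}}=\exp\sum_{j=1}^d\Big(M_t^j(\theta^j-\theta_0^j)-\tfrac12I_t(\theta^j-\theta_0^j)\Big).
\end{equation}
Under the prior, the components $\theta^j$ are independent centred Gaussians with precision form $Q_0$. We take $Q_0$ to be the squared Sobolev norm on $K$ of a fixed integer order, possibly zero. Under the posterior $\pi_t$ the components are then independent Gaussians with precision $Q_t=Q_0+I_t$. Their means $\bar\theta^j_t$, and their variance at a point $x$, are given by
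\begin{equation}\label{eq:post}
Q_t(\bar\theta_t^j-\theta_0^j,f)=M_t^j(f)-Q_0(\theta_0^j,f),\qquad s_t(x)^2=\sup_{f\in\Pn\setminus\{0\}}\frac{f(x)^2}{Q_t(f)} .
\end{equation}
We also allow a fixed number of independent paths, in which case $T_t$ and $M_t^j$ are summed over the paths.

We write $\|\cdot\|_Z$ for the supremum norm on a set $Z$. Constants $C$ may change from line to line and never depend on $n$, $\sigma$ or $t$. ``With high probability'' means with $\pr$-probability tending to one as $\sigma\to0$.

\subsection{Literature and context}
Posterior contraction for high-dimensional models of the drift is well understood when $\sigma$ is fixed and $t\to\infty$; see Nickl \& Ray \cite{NR} and Giordano \& Ray \cite{GR}. Small noise on a fixed time interval is treated by Kutoyants \cite{Ku}. Neither regime covers the times $e^{h/\eps}$ at which a landscape is partly explored. That mixing is not necessary for learning is known for linear systems, by Simchowitz et al.\ \cite{Sim}, and for spin systems sampled in a metastable state, by Jayakumar et al.\ \cite{JLMV}. We know of no earlier determination of the activation energy of learning a drift, or of the model size at which it reaches the barrier.

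The closest idea comes from approximation theory. Demanet \& Townsend \cite{DT} found optimal rates for extrapolating analytic functions from noisy samples. Batenkov, Demanet \& Mhaskar \cite{BDM} did so, using weighted potential theory, for entire functions seen through a window $e^{-|x|^\alpha}$. These works are one-dimensional, with prescribed sample points. In several variables, pluripotential theory has been used to study sampling designs for polynomials \cite{BO,NJZ}. Here the design is a single diffusion path. It is random, it is singular when $d\ge2$, and it has not reached equilibrium. Theorem \ref{thm:pathwise} shows that it still has a weighted Bernstein--Markov property in the sense of \cite{BLPW}.

Several tools are borrowed. The passage from masses of small cubes to polynomial inequalities is the usual mass density argument \cite{BLPW}. The posterior mean is controlled by the method of mixtures \cite{APS,PKL}. The profiles in Proposition \ref{prop:profile} are those suggested by the theory of Freidlin \& Wentzell \cite{FW}. The link between Waldschmidt constants and logarithmic poles of plurisubharmonic functions goes back to Waldschmidt \cite{Wa}; see also Coman \& Nivoche \cite{CN}. Theorem \ref{thm:split} rests on the work of Berman \& Boucksom \cite{BB}.

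\section{Posterior contraction from occupation measures}\label{sec:pathwise}
\subsection{Statement of main result}
For $\Lambda>0$, define the smoothed occupation time
\[
w_t(x)=1+\int_Ke^{-\Lambda|x-y|/\eps}\,T_t(dy).
\]
The function $\eps\log w_t$ is non-negative and $\Lambda$-Lipschitz. Up to polynomial factors, it is the only feature of the path on which the posterior covariance depends.

\begin{thm}\label{thm:pathwise}
For each sufficiently large $\Lambda$ there is a constant $C$ with the following property. Let $n$, $\sigma$ and the initial law be arbitrary, let $u\ge1$, and put $\Gamma=u(n/\eps)^C$. With probability at least $1-e^{-u}$, for all $t\ge0$ and $f\in\Pn$,
\begin{equation}\label{eq:BM}
\Gamma^{-1}\|f^2w_t\|_K\le Q_t(f)\le\Gamma\,\|f^2w_t\|_K
\end{equation}
and
\begin{equation}\label{eq:band}
\pi_t\Big(|\theta(x)-\theta_0(x)|^2\le\Gamma\log(e+t)\,s_t(x)^2\ \text{ for all }x\in K\Big)\ge1-e^{-u}.
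\end{equation}
\end{thm}

\subsection{Proof of Theorem \ref{thm:pathwise}}
The first lemma turns a short-time estimate into a comparison of occupation times at all times. It takes the place of a mixing assumption.

\begin{lemma}\label{lem:compare}
Let $g,g':\R^d\to[0,1]$ be measurable, $L>0$ and $\kappa\in(0,1]$. Suppose that $\E_y\int_0^Lg'(X_s)\,ds\ge\kappa Lg(y)$ for all $y$. Then for $u\ge1$, with probability at least $1-4e^{-u}$,
\[
\int_0^tg(X_s)\,ds\le\frac1\kappa\Big(8\int_0^tg'(X_s)\,ds+34Lu\Big)\qquad\text{for all }t\ge0 .
\]
\end{lemma}
\begin{proof}
Rescale time so that $L=1$. Let $\xi_k\in[0,1]$ be any adapted sequence, with conditional means $\bar\xi_k$ given the past. Since $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$, both $\exp\sum(\xi_k-2\bar\xi_k)$ and $\exp\sum(\bar\xi_k/2-\xi_k)$ are supermartingales. By Ville's inequality, each of
\[
\textstyle\sum\xi_k\le2\sum\bar\xi_k+u,\qquad\sum\bar\xi_k\le2\sum\xi_k+2u
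\]
holds for all partial sums with probability at least $1-e^{-u}$.

Put $G_k=\int_k^{k+1}g(X_s)\,ds$ and $Y_k=\int_k^{k+2}g'(X_s)\,ds$. The Markov property at time $s$, integrated over $s\in[k,k+1]$, gives $\E[Y_k\mid\mathcal F_k]\ge\kappa\,\E[G_k\mid\mathcal F_k]$. Along indices of one parity, apply the first bound to $G_k$ and the second to $Y_k/2$. Summing over such $k\le t$,
\[
\sum G_k\le\frac4\kappa\Big(\sum Y_k+2u\Big)+u\le\frac4\kappa\Big(\int_0^tg'(X_s)\,ds+2+2u\Big)+u .
\]
Adding the two parities finishes the proof.
\end{proof}

\begin{lemma}\label{lem:reach}
Let $\Lambda$ be sufficiently large. For every cube $A\subset K$ with centre $x_A$ and diameter at most $\eps$, and every $y\in K$,
\[
\E_yT_1(A)\ge C^{-1}\eps\,|A|^2e^{-\Lambda|x_A-y|/\eps}.
\]
\end{lemma}
\begin{proof}
Let $K^+$ be the closed unit neighbourhood of $K$ and $\bar V=\|V\|_{K^+}$. Put $\Delta=2+2\diam K$ and $\ell=|x_A-y|+\eps$, and take $s\in[\ell/\Delta,2\ell/\Delta]\subset(0,1]$. Let $G$ be the event that the path stays in $K^+$ up to time $s$ and ends in $A$.

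Let $\mathbb W$ be the law of $y+\sigma W$. Conditionally on an endpoint in $A$, the Brownian bridge stays within distance one of its chord with probability at least $C^{-1}$, and the chord lies in $K$. Hence $\mathbb W[G]\ge C^{-1}|A|e^{-\Delta\ell/4\eps}$. In computing $\pr_y[G]$ we may assume that $|V|\le\bar V$ everywhere. Girsanov's theorem and the Cauchy--Schwarz inequality then give
\[
\pr_y[G]\ge\mathbb W[G]^2e^{-\bar V^2s/\sigma^2}\ge C^{-1}|A|^2e^{-(\Delta/2+\bar V^2/\Delta)\ell/\eps}.
\]
Integrate over $s$, and take $\Lambda\ge\Delta/2+\bar V^2/\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pathwise}]
Since $n/\eps\ge2$, constants can be absorbed into powers of $n/\eps$.

\emph{Upper bound in \eqref{eq:BM}.} Partition $K$ into at most $C\eps^{-d}$ sets of diameter at most $\eps$. On each such set $A$ we have $w_t\ge e^{-\Lambda}T_t(A)$. Therefore
\begin{equation}\label{eq:upper}
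I_t(f)\le C\eps^{-d-1}\|f^2w_t\|_{K\cap\supp T_t}.
\end{equation}
Also $Q_0(f)\le Cn^C\|f\|_K^2$, by Markov's inequality \eqref{eq:markov}.

\emph{Lower bound in \eqref{eq:BM}.} Let $x_*$ maximize $f^2w_t$ on $K$, and write $K_\delta=x_*+\delta(K-x_*)$. On $K_\eps\subset K$ the weight $w_t$ varies by a bounded factor, so $|f|\le C|f(x_*)|$ there. By \eqref{eq:markov} applied to $K_\eps$, we get $|\nabla f|\le Cn^2\eps^{-1}|f(x_*)|$ on $K_\eps$. Hence $|f|\ge|f(x_*)|/2$ on $K_{\eps/Cn^2}$. This set contains a cube $A$ of the deterministic grid of mesh $\rho=\eps/C'n^2$, if the constant $C'$ is large enough. Thus
\[
Q_t(f)\ge\tfrac14f(x_*)^2\big(\rho^d+T_t(A)\big),\qquad w_t(x_*)\le Cw_t(x_A).
\]
There are at most $C\rho^{-d}$ grid cubes in $K$. For each of them, and each path, apply Lemma \ref{lem:compare} with
\[
g=1_Ke^{-\Lambda|x_A-\cdot|/\eps},\qquad g'=1_A,\qquad L=1,\qquad\kappa=C^{-1}\eps\rho^{2d},
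\]
as Lemma \ref{lem:reach} permits, and with $u+C\log(n/\eps)$ in place of $u$. With probability at least $1-e^{-u}/2$, we obtain $w_t(x_A)\le u(n/\eps)^C(1+T_t(A))$ for all $A$ and $t$. This proves \eqref{eq:BM}.

\emph{Proof of \eqref{eq:band}.} Let $\|M^j_t\|_*^2=\sup_fM_t^j(f)^2/Q_t(f)$. Averaging $\exp(M_t^j(f)-I_t(f)/2)$ over the prior gives the martingale $(\det Q_0/\det Q_t)^{1/2}\exp(\|M_t^j\|_*^2/2)$. By Ville's inequality, with probability at least $1-e^{-u}/2$,
\[
\|M_t^j\|_*^2\le2u+2\log(2d)+\log(\det Q_t/\det Q_0)\qquad\text{for all $t$ and $j$}.
\]
The cube argument at $t=0$ gives $\|f\|_K^2\le(n/\eps)^CQ_0(f)$. So the last term is at most $N\log(1+t(n/\eps)^C)$. By \eqref{eq:post} and $Q_t\ge Q_0$,
\[
Q_t(\bar\theta^j_t-\theta_0^j)^{1/2}\le\|M_t^j\|_*+Q_0(\theta_0^j)^{1/2}.
\]
Under $\pi_t$, the sum $\sum_jQ_t(\theta^j-\bar\theta^j_t)$ has law $\chi^2_{dN}$, so it is at most $2dN+4u$ with probability at least $1-e^{-u}$. Finally $N\le(n+1)^d$ and $f(x)^2\le s_t(x)^2Q_t(f)$ for all $f\in\Pn$. Taking $f=\theta^j-\theta_0^j$ gives \eqref{eq:band}.
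\end{proof}

\section{Exact contraction rates}\label{sec:rate}
\subsection{Statement of main result}
From now on,
\begin{equation}\label{eq:scaling}
\sigma\to0,\qquad n\eps\to c\in(0,\infty),\qquad\eps\log t\to h\in(0,\infty).
\end{equation}

\begin{Def}
A Lipschitz function $D:\R^d\to[0,\infty)$ is the \emph{occupation profile} at level $h$ if $\eps\log(1+T_t(B))\to\sup_BD$ in probability, for every open ball $B$.
\end{Def}

The profile records what has been seen. What has been learned is recorded by its envelope. Let $\mathcal L$ be the class of plurisubharmonic functions $v$ on $\C^d$ with $v(z)\le\log(1+|z|)+O(1)$.

\begin{Def}
A function $\psi$ is \emph{admissible} for $(D,c)$ if $-\psi/2c\in\mathcal L$ and $\psi\ge D$ on $K$. We set
\[
\Env D(x)=\inf\{\psi(x):\psi\text{ admissible}\},\qquad R_c(D)=\inf_K\Env D\ge0 .
\]
\end{Def}

Both quantities are non-decreasing in $D$ and non-increasing in $c$.

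\begin{thm}\label{thm:rate}
Suppose that the occupation profile $D$ exists at level $h$. Let $Z\subset K$ be non-empty and compact, let $R=\inf_Z\Env D$, and let $\eta>0$.
\begin{enumerate}[(i)]
\item In probability,
\[
\pi_t\Big(e^{-(R+\eta)/\sigma^2}\le\|\theta-\theta_0\|_Z\le e^{-(R-\eta)/\sigma^2}\Big)\to1 .
\]
\item For small $\sigma$ there are deterministic $\theta_1\in\Theta_n$ such that
\[
\|\theta_1-\theta_0\|_K\le1,\qquad\|\theta_1-\theta_0\|_Z\ge e^{-(R+\eta)/\sigma^2},\qquad\|\pr^t_{\theta_1}-\pr^t_{\theta_0}\|_{TV}\to0 .
\]
\end{enumerate}
\end{thm}

By (ii), no estimator attains an exponent larger than $R+\eta$ under both $\theta_0$ and $\theta_1$. The set $Z$ may be a single point that the path has never approached.

\subsection{Proof of Theorem \ref{thm:rate}}
For continuous $F$ on $K$, write
\[
\|f\|_{n,F}=\max_K|f|e^{nF/2c}.
\]
We write $\approx$ between positive quantities whose ratio is $e^{o(n)}$ in probability, uniformly in $f\in\Pn$ and $x\in K$ where these appear.

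\begin{proof}
Take $\Lambda$ larger than the Lipschitz constant of $D$, and fix $x\in K$. Small balls contained in $K$ and close to $x$ give $\eps\log w_t(x)\ge D(x)-o(1)$. Finite covers of $K$ by small balls give
\[
\eps\log w_t(x)\le\max_{y\in K}\big(D(y)-\Lambda|x-y|\big)+o(1)=D(x)+o(1).
\]
The functions $\eps\log w_t$ are $\Lambda$-Lipschitz, so they converge to $D$ uniformly on $K$, in probability. Theorem \ref{thm:pathwise} with $u=n$ now gives
\begin{equation}\label{eq:equiv}
Q_t(f)\approx\|f\|_{n,D}^2 .
\end{equation}
Thus $s_t(x)\approx\Phi_n(x):=\sup\{|f(x)|:f\in\Pn,\ \|f\|_{n,D}\le1\}$. By Theorem \ref{thm:siciak}, $\max_Zs_t\approx\max_Z\Phi_n\approx e^{-R/\sigma^2}$.

The upper bound in (i) follows from \eqref{eq:band}. For the lower bound, let $x$ maximize $s_t$ on $Z$. The posterior law of $\theta^1(x)$ is normal with variance $s_t(x)^2$, so it gives mass at most $\delta$ to any interval of length $2\delta s_t(x)$. Take $\delta=\sigma$.

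For (ii), choose $f_n\in\Pn$ with $\|f_n\|_{n,D}=1$ and $\|f_n\|_Z=\max_Z\Phi_n$. Put $f=e^{-\eta/2\sigma^2}f_n$ and $\theta_1=\theta_0+(f,0,\dots,0)$. The first norm bound holds because $D\ge0$, and the second by the choice of $f_n$. By \eqref{eq:equiv}, $I_t(f)\to0$ in probability. Since $I_t(f)$ is the quadratic variation of $M_t^1(f)$, the likelihood ratio \eqref{eq:lik} tends to one in probability. By Scheff\'e's lemma, the total variation distance tends to zero.
\end{proof}

\section{Application to metastable diffusions}\label{sec:gradient}
\subsection{Statement of main results}
We now take $V=-\nabla U$. For a local minimum $x_i$ of $U$ and $a>0$, let $O_i(a)$ be the component of $\{U<U(x_i)+a\}$ containing $x_i$. The \emph{depth} $H_i$ is the largest $a$ for which $O_i(a)$ contains no other local minimum. The \emph{wells} $O_i=O_i(H_i)$ are disjoint.

\begin{ass}\label{ass:wells}
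The potential $U$ is a $C^3$ Morse function, polynomial on $K$, which tends to infinity at infinity. Its local minima $x_1,\dots,x_m$, $m\ge2$, lie in the interior of $K$, and $x_i$ is the only critical point in $O_i$.
\end{ass}

To follow the system past its first transition, we restrict to two wells.

\begin{ass}\label{ass:two}
Assumption \ref{ass:wells} holds with $m=2$ and $H_1\le H_2$, and $X_0=x_1$. The Gibbs measure $\mu\propto e^{-U/\eps}dx$ is a probability measure, and the spectral gap $\gamma$ in $L^2(\mu)$ satisfies $\eps\log\gamma\to-H_1$.
\end{ass}

The second sentence is automatic under the growth and non-degeneracy conditions of Menz \& Schlichting \cite{MS}, which are also those of \cite[Appendix A]{AM}. For $0<h\le H_i$, put
\[
D_h^i=(h+U(x_i)-U)^+\,1_{O_i}.
\]

\begin{prop}\label{prop:profile}
\begin{enumerate}[(a)]
\item Under Assumption \ref{ass:wells}, a path started in $O_i$ has profile $D_h^i$ at each level $h<H_i$. The convergence is uniform over initial points in compact subsets of $O_i$. If $X_0=x_i$ and $h<a<H_i$, then with high probability the path stays in $O_i(a)$ up to time $t$.
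\item Under Assumption \ref{ass:two}, the profile at level $h\ne H_1$ is
\[
D_h=\begin{cases}D_h^1,&h<H_1,\\ \max\{D^1_{H_1},D^2_h\},&H_1<h\le H_2,\\ (h+U(x_2)-U)^+,&h>H_2.\end{cases}
\]
\end{enumerate}
\end{prop}

Thus $D_h$ is the depth of water poured into the landscape at $x_1$, at the moment when its greatest depth is $h$. We define the \emph{activation energy of learning} by
\[
\A(c)=\inf\{h>0:\ h\ne H_1,\ R_c(D_h)>0\}.
\]

\begin{thm}\label{thm:arrhenius}
Let Assumption \ref{ass:two} and \eqref{eq:scaling} hold, with $h\ne H_1$.
\begin{enumerate}[(i)]
\item The posterior contracts in $\|\cdot\|_K$ at the exact rate $e^{-(R_c(D_h)+o(1))/\sigma^2}$, which is optimal in the sense of Theorem \ref{thm:rate}. The exponent is positive if $h>\A(c)$ and zero if $h<\A(c)$.
\item If $h<\min\{\A(c),H_1\}$, there are $\theta_1\in\Theta_n$ with $\|\theta_1-\theta_0\|_K=1$ and $\|\pr^t_{\theta_1}-\pr^t_{\theta_0}\|_{TV}\to0$. Hence no procedure is consistent under both.
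\item The function $\A$ is non-decreasing, and $\A(c)\sim c\log(1/c)$ as $c\to0$. With $\omega=\max_KU-\min_KU\ge H_2$, we have $\A(c)=\omega$ for all $c\ge\frac12\omega\deg U$.
\end{enumerate}
In particular, $c_*=\sup\{c:\A(c)<H_1\}$ is positive and finite.
\end{thm}

This answers our question. For $c<c_*$ there is a window $\A(c)<h<H_1$ in which the drift is known on all of $K$ to exponential accuracy, although the path has not left its well and $\gamma t$ is exponentially small. For $c>c_*$ no procedure is consistent at any level $h<H_1$. To exponential order, the inverse spectral gap is then a true lower bound on the learning time.

\subsection{Proofs of Proposition \ref{prop:profile} \& Theorem \ref{thm:arrhenius}}
\begin{proof}[Proof of Proposition \ref{prop:profile}]
Throughout, $B$ is an open ball and $\eta>0$ is arbitrarily small.

\emph{Step 1: climbing.} Let $x\in B$ be attracted to $x_i$ by the gradient flow. Along a reversed flow line, the action $\frac14\int|\dot\varphi+\nabla U(\varphi)|^2$ equals the increase in $U$. Starting anywhere in a small ball $B_i$ about $x_i$, we can join the flow line of $x$ by a short segment, climb it, and rest briefly at $x$. This takes bounded time and has action at most $U(x)-U(x_i)+\eta/2$. The Freidlin--Wentzell lower bound for tubes about a path, which is uniform in the initial point \cite[Chapter 4, \S1]{FW}, gives a fixed $L$ such that, for small $\sigma$,
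\[
\E_yT_L(B)\ge e^{-(U(x)-U(x_i)+\eta)/\eps},\qquad y\in B_i .
\]
By Lemma \ref{lem:compare} with $g=1_{B_i}$, $g'=1_B$ and $u=1/\eps$, with high probability
\begin{equation}\label{eq:climb}
1+T_t(B)\ge e^{-(U(x)-U(x_i)+2\eta)/\eps}\,T_t(B_i).
\end{equation}

\emph{Step 2: domination.} Start in a compact subset of $O_i$. For a fixed large $L$, the event $G$ that the path stays in $O_i(\eta)$ during $[L-1,L]$ has high probability, uniformly in the initial point. By It\^o's formula, the Girsanov density of this piece of path relative to $\sigma W$ is
\[
\exp\Big(\frac{U(X_{L-1})-U(X_L)}{\sigma^2}+\frac12\int_{L-1}^L\big(\Delta U-\sigma^{-2}|\nabla U|^2\big)(X_s)\,ds\Big),
\]
which is at most $Ce^{\eta/2\eps}$ on $G$. So $\pr[G,X_L\in dz]\le C\eps^{-d/2}e^{\eta/2\eps}1_{O_i(\eta)}(z)\,dz$. Since $e^{-U/\eps}dz$ is invariant, for small $\sigma$
\begin{equation}\label{eq:dom}
\pr[G,\ X_s\in dz]\le e^{(U(x_i)+2\eta-U(z))/\eps}\,dz\qquad\text{for all }s\ge L .
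\end{equation}
By Markov's inequality, for a bounded Borel set $A$ and any deterministic horizon $t$, with high probability
\begin{equation}\label{eq:first}
T_t(A)\le L+t\,e^{(U(x_i)+3\eta-\inf_AU)/\eps}.
\end{equation}

\emph{Step 3: proof of (a).} Let $h<a<H_i$. After hitting $\partial O_i(a)$, the path has probability at least $1/2$ of spending a time $s_0>0$, independent of $\sigma$, in a fixed bounded subset of $\{U\ge U(x_i)+a-\eta\}$. By \eqref{eq:dom}, the probability of $G$ together with such a hit during $[L,t]$ is at most $Cte^{(3\eta-a)/\eps}$, which tends to zero. If $X_0=x_i$, a hit during $[0,L]$ also has vanishing probability. This proves the confinement statement.

The upper bound on the profile now follows from \eqref{eq:first} with $A=B\cap O_i$. For any ball $B_i$ about $x_i$, \eqref{eq:first} with $A=O_i\setminus B_i$ and small enough $\eta$ gives $T_t(B_i)\ge t/2$ with high probability. The lower bound then follows from \eqref{eq:climb}.

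\emph{Step 4: proof of (b).} Put $U_*=U(x_1)+H_1=U(x_2)+H_2$, so that $\{U<U_*\}=O_1\cup O_2$. Let $h>H_1+\eta$ and $t_1=e^{(H_1+\eta)/\eps}$. By \eqref{eq:dom}, $\pr[G,X_L\in\cdot\,]$ has density at most $e^{C/\eps}$ with respect to $\mu$. Since $\gamma t_1\ge e^{\eta/2\eps}$, the law of $X_{t_1}$ is within $o(1)$ of $\mu$ in total variation. By Laplace's method, $\eps\log\mu(B)\to U(x_2)-\inf_BU$.

Suppose first that $h<H_2$. Then $\mu$ concentrates at $x_2$, so the hitting time $\tau$ of a small closed ball about $x_2$ is at most $t_1$ with high probability. By (a), the path after $\tau$ has profile $D_h^2$. Part (a) at levels increasing to $H_1$ also gives the lower bound $D^1_{H_1}$. It remains to bound $T_\tau(B)$ from above. Once the path enters $O_2(H_2-\eta)$, it reaches the small ball in bounded time with high probability, so this set contributes $O(1)$. Outside it, $U_*-U\le\max\{D^1_{H_1},\eta\}$. Hence \eqref{eq:first}, with horizon $t_1$, gives $\eps\log(1+T_\tau(B))\le\sup_BD^1_{H_1}+6\eta$.

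Suppose next that $h>H_2$. By \eqref{eq:first}, the interval $[0,t_1]$ contributes an exponent at most $\sup_B(U_*+4\eta-U)^+\le\sup_BD_h$. After $t_1$ we may treat the path as stationary, and Markov's inequality gives the upper bound. In stationarity, $\operatorname{Var}T_t(B_i)\le2t\mu(B_i)/\gamma$. For $i=1,2$ we have $t\gamma\mu(B_i)\ge e^{(h-H_2-o(1))/\eps}\to\infty$. So $T_t(B_i)\ge t\mu(B_i)/2$ with high probability, by Chebyshev's inequality. The two basins of attraction have dense union, and \eqref{eq:climb} gives the lower bound.

The case $h=H_2>H_1$ follows by monotonicity in $t$, since $D_h$ is continuous in $h$ there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:arrhenius}]
Part (i) follows from Theorem \ref{thm:rate}, Proposition \ref{prop:profile}, and the monotonicity of $D_h$ in $h$.

For (ii), choose $h<a<h'<\min\{\A(c),H_1\}$. Since $R_c(D_{h'})=0$, Theorem \ref{thm:siciak} provides $f\in\Pn$ with $\|f\|_K=1$ and $\|f\|_{n,D_{h'}}\le e^{o(n)}$. With high probability the path stays in $O_1(a)$, where $D_h\le D_{h'}-(h'-a)$. By \eqref{eq:upper} and the convergence $\eps\log w_t\to D_h$,
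\[
I_t(f)\le e^{o(n)-(h'-a)/\eps}\to0 .
\]
We conclude as in the proof of Theorem \ref{thm:rate}(ii).

In (iii), monotonicity follows from that of $R_c$. The behaviour as $c\to0$ is the case $S=\{x_1\}$ of Theorem \ref{thm:restart} below. Since $K$ is connected and contains both minima, $\max_KU\ge U_*$, that is, $\omega\ge H_2$. For $h>\omega$ we have $D_h\ge h-\omega$ on $K$, so $\A\le\omega$. For $h<\omega$ we have $D_h\le\max_KU-U$ on $K$. Let $f$ be the polynomial equal to $(U-\min_KU)/\omega$ on $K$, and let $\psi=-(2c/\deg U)\log|f|$. If $2c\ge\omega\deg U$, then on $K$
\[
\psi\ge\omega(1-f)=\max_KU-U .
\]
So $\psi$ is admissible. It vanishes where $U$ is largest on $K$, and therefore $R_c(D_h)=0$.
\end{proof}

\subsection{Learning the quartic double well}
Both examples in \cite{AM} have the true potential $U(x)=x^4-4x^2$. Take $x_1=\sqrt2$, and let $K=[-2,2]$, the closure of the two wells. Then $H_1=H_2=\omega=4$. For $r>0$ with $r^2\le8/15$, put
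\[
p=\sqrt{2-\tfrac32r^2},\qquad\xi=\frac{2+p+\sqrt{(2+p)^2-r^2}}{r},\qquad c(r)=4r^2-\tfrac{15}4r^4,
\]
\[
a(r)=2c(r)\log\xi+4r^2-\frac{15r^4}8+\frac{3pr^3}{\xi}+\frac{4r^2(1-r^2)}{\xi^2}-\frac{pr^3}{\xi^3}+\frac{r^4}{8\xi^4}.
\]
On this range $c(r)$ is increasing. Also $a(0+)=0$, and $a>4$ at the right endpoint. Let $r_*$ be the first solution of $a(r)=4$.

\begin{prop}\label{prop:quartic}
For $0<r\le r_*$ and $h<4$ we have $R_{c(r)}(D_h)=(h-a(r))^+$. Hence $\A(c(r))=a(r)$ for $r\le r_*$, and $\A(c)=4$ for $c\ge c_*=c(r_*)$.
\end{prop}

Inside the window, the contraction rate is therefore $t^{-1/2}e^{(\A(c)+o(1))/\sigma^2}$. Numerically, $r_*^2\simeq0.182$ and $c_*\simeq0.605$, so the window closes at degree $n\simeq1.21\,\sigma^{-2}$. At the value $\sigma=0.1$ used in \cite{AM}, this leading-order formula gives about $120$ parameters.

\begin{proof}
We use the standard one-interval ansatz for equilibrium problems \cite{ST}. Let $\bar U=U+4=(x^2-2)^2$ and $J=[p-r,p+r]$. We have $2p\ge3r$ and $(p+r)^2\le10/3$, so $J\subset(0,2)=O_1$. Expanding, $\bar U(p+r\cos\phi)=\sum_{k=0}^4b_k\cos k\phi$, where
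\[
(b_0,\dots,b_4)=\big(4r^2-\tfrac{15}8r^4,\ -3pr^3,\ 4r^2-4r^4,\ pr^3,\ \tfrac18r^4\big).
\]
Write $z=p+\frac r2(\zeta+\zeta^{-1})$ with $|\zeta|\ge1$. With $c=c(r)$, define
\[
v(z)=2c\log|\zeta|+\sum_kb_k\operatorname{Re}\zeta^{-k}.
\]
This function is continuous on $\C$, harmonic off $J$, and equal to $\bar U$ on $J$. It satisfies $v(-2)=a(r)$. Direct calculation gives
\[
P(z):=2c-\sum_kkb_k\frac{\zeta^k+\zeta^{-k}}2=4\big(r^2-(z-p)^2\big)\big(z^2+pz-r^2\big).
\]
The last factor is increasing on $[0,\infty)$, and equals $p(2p-3r)\ge0$ at $z=p-r$. So $P\ge0$ on $J$. The radial derivative of $v$ on $|\zeta|=1$ is $P$. Hence $v$ is a constant plus $\int\log|z-y|$ against a positive measure of mass $2c$ on $J$. In particular $v/2c\in\mathcal L$, and $\max_Kv=v(-2)=a(r)\le4$.

On $\R\setminus J$, the derivative of $\bar U-v$ with respect to $\log|\zeta|$ is $-P$. So $\bar U-v$ increases as we move right from $J$. As we move left from $J$ to $0$, it first increases and then decreases. Since $\bar U(0)=4\ge v(0)$, we conclude that $v\le\bar U$ on $[0,2]$.

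It follows that $\max\{h,a(r)\}-v$ is admissible for $D_h=(h-\bar U)^+1_{(0,2)}$. Evaluating at $-2$ gives $R_c(D_h)\le(h-a(r))^+$. Conversely, let $\psi$ be admissible. Then $\psi+v\ge h$ on $J$, and $\psi+v$ is superharmonic off $J$ and bounded below at infinity. By the minimum principle, $\psi\ge h-v\ge h-a(r)$ on $K$. This proves the formula for $R_c$. The statements about $\A$ follow, since $\A$ is non-decreasing and at most $4$.
\end{proof}

\section{Restarts and the splitting of parameter space}\label{sec:restart}
In \cite[Section 5]{AM} it is proposed to run one experiment in each well and to combine the results. The analysis there assumes that parameter space splits into subspaces, each seen mainly by one well. We now determine what restarts gain, and construct such a splitting.

Let Assumption \ref{ass:wells} hold, and observe one independent path from each point of $S=\{x_1,\dots,x_q\}$, where $q\le m$. For $h<H:=\min_{i\le q}H_i$, the profile is $D_h^S=\max_{i\le q}D_h^i$. Put
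\[
\A_S(c)=\inf\{h\in(0,H):R_c(D_h^S)>0\}.
\]
For $h<H$, parts (i) and (ii) of Theorem \ref{thm:arrhenius} hold with $D_h^S$, $\A_S$ and $H$, by the same proofs. The lower bounds apply to every way of combining the paths, including the annealed posterior of \cite{AM}.

The \emph{Waldschmidt constant} of $S$ is
\[
\widehat\alpha(S)=\inf_g\frac{\deg g}{\min_{x\in S}\ord_xg}\ge1,
\]
where $g$ ranges over non-zero complex polynomials vanishing on $S$, and $\ord_x$ is the order of vanishing at $x$.

\begin{thm}\label{thm:restart}
As $c\to0$,
\[
\A_S(c)\sim\frac{c\log(1/c)}{\widehat\alpha(S)}.
\]
\end{thm}

\begin{rmk}
To leading order, the gain depends on the positions of the minima and not on their depths or curvatures. On the line, $\widehat\alpha(S)=q$. If $S$ lies in a hyperplane, as it must when $q\le d$, then $\widehat\alpha(S)=1$ and restarts gain nothing at this order. The $2^d$ wells of $\sum_k(z_k^4-4z_k^2)$ gain at most a factor of two, since all the minima satisfy $z_1^2=2$. In the plane, a dimension count gives $\widehat\alpha(S)\le\sqrt q$. Equality for almost every set of $q\ge10$ points follows from Nagata's conjecture, whose proof appears in the recent preprint \cite{OAI}; see also \cite{Eckl}.
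\end{rmk}

For the second result, let $I^i_t$ be the information from the $i$th path, so that $Q_t=Q_0+\sum_iI_t^i$. Let $\nu$ be the equilibrium measure of $(D_h^S,c)$, defined in Appendix \ref{sec:pluri}. The components of $\theta$ decouple, so it suffices to split $\Pn$.

\begin{thm}\label{thm:split}
Let $\A_S(c)<h<H$. Then $\sum_{i\le q}\nu(O_i)=1$. For each $\eta>0$ there is $\delta>0$ such that, with high probability, $\Pn$ has a data-dependent decomposition $E_0\oplus E_1\oplus\dots\oplus E_q$ satisfying, for $1\le i\le q$,
\[
\Big|\frac{\dim E_i}N-\nu(O_i)\Big|\le\eta,\qquad Q_0(f)+\sum_{j\ne i}I^j_t(f)\le e^{-\delta/\eps}Q_t(f)\quad\text{for }f\in E_i .
\]
\end{thm}

On $E_i$, the $i$th well thus supplies all but an exponentially small part of the posterior precision. The remainder $E_0$ has dimension at most $q\eta N$.

\begin{proof}[Proof of Theorem \ref{thm:restart}]
Put $h=ac\log(1/c)$, where $a>0$ is fixed, and write $D=D_h^S$. We show that, for all small $c$, $R_c(D)=0$ if $a<1/\widehat\alpha(S)$, and $R_c(D)>0$ if $a>1/\widehat\alpha(S)$.

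If $a<1/\widehat\alpha(S)$, choose $g$ of degree $k$, vanishing to order at least $j>ak$ on $S$, with $\|g\|_K=1$. The function $\psi=-(2c/k)\log|g|$ has minimum zero on $K$. Since the minima of $U$ are non-degenerate, $\supp D$ lies within distance $C\sqrt h$ of $S$. On $\supp D$, therefore,
\[
\psi\ge\frac jk\,c\log(1/h)-Cc\ge h\ge D
\]
for small $c$. So $\psi$ is admissible and $R_c(D)=0$.

Conversely, suppose that $R_c(D)=0$ along a sequence $c\to0$. Then there are $v_c\in\mathcal L$ with $v_c\le-D/2c$ on $K$ and $-1\le\sup_Kv_c\le0$. By \eqref{eq:BW}, $v_c\le\log(1+|z|)+C$. On the real ball of radius $\sqrt c$ about $x_i$ we have $D\ge h-Cc$, and so $v_c\le a\log\sqrt c+C$. By \eqref{eq:BW}, the same bound holds on the complex ball of that radius. The supremum of $v_c$ over $\{|z-x_i|\le r\}$ is convex in $\log r$. Hence
\[
v_c(z)\le a\log|z-x_i|+C\qquad\text{for }\sqrt c\le|z-x_i|\le1 .
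\]
By Theorem \ref{thm:hormander}(a), a subsequence converges almost everywhere to a plurisubharmonic $v\not\equiv-\infty$. Almost everywhere, $v\le\log(1+|z|)+C$, and $v\le a\log|z-x_i|+C$ near each point of $S$.

Apply Theorem \ref{thm:hormander}(b) to $2kv$, with $k$ large. Integrability at infinity forces the resulting $g$ to be a polynomial of degree at most $k+2d$. Integrability near $x_i$ forces $\ord_{x_i}g\ge ka-d$. So $\widehat\alpha(S)\le(k+2d)/(ka-d)$, and letting $k\to\infty$ gives $a\le1/\widehat\alpha(S)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:split}]
Write $D=D_h^S$ and $R=R_c(D)>0$. Let $\phi:K\to[0,1]$ be continuous, and let $0\le\tau<R$. For a non-zero complex polynomial $f$ of degree at most $n$, the function $-(2c/n)\log(|f|/\|f\|_{n,D})$ is admissible. Therefore
\[
\|f\|_K\le e^{-nR/2c}\|f\|_{n,D}<\|f\|_{n,D-\tau\phi}.
\]
So the last norm is attained where $D-\tau\phi>0$, and it equals $\|f\|_{n,(D-\tau\phi)^+}$. If $\phi$ vanishes on $\supp D$, this norm does not depend on $\tau$, and Theorem \ref{thm:BB} gives $\int\phi\,d\nu=0$. Hence $\nu$ is carried by the disjoint compact sets $\supp D_h^i\subset O_i$. This proves the first claim.

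Now fix $i$. Let $\phi$ equal one on $\supp D_h^i$ and zero on the other supports, and put
\[
Q^\tau=Q_t-(1-e^{-\tau/\eps})I_t^i .
\]
Up to a bounded factor, $Q^\tau$ equals $Q_0+e^{-\tau/\eps}(Q_0+I^i_t)+\sum_{j\ne i}(Q_0+I_t^j)$. Applying \eqref{eq:equiv} to each path, and using $Q_0(f)\approx\|f\|_K^2$, we find
\[
Q^\tau(f)\approx\|f\|_{n,(D-\tau\phi)^+}^2=\|f\|^2_{n,D-\tau\phi}.
\]
Taking real and imaginary parts extends this to complex $f$. The volume of the unit ball of a Hermitian form is inversely proportional to its determinant. So if $\lambda_1,\dots,\lambda_N\in[0,1]$ are the eigenvalues of $I_t^i$ relative to $Q_t$, Theorem \ref{thm:BB} gives
\[
-\frac\eps N\sum_{k=1}^N\log\big(1-\lambda_k+e^{-\tau/\eps}\lambda_k\big)=\frac\eps N\log\frac{\det Q_t}{\det Q^\tau}\longrightarrow G(\tau)
\]
in probability, where $G(0)=0$ and $G'(0)=\nu(O_i)$.

Let $\eta'=\eta/3q$. Choose $\tau>0$ so small that $G(\tau)\ge\tau(\nu(O_i)-\eta')$ for every $i$, and put $\delta=\tau\eta'$. Let $E_i$ be spanned by the eigenvectors with $1-\lambda_k<e^{-\delta/\eps}$. The required inequality holds on $E_i$. Each term $-\eps\log(1-\lambda_k+e^{-\tau/\eps}\lambda_k)$ is at most $\tau$, and is at most $\delta$ if its eigenvector was not selected. Hence, with high probability,
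\begin{equation}\label{eq:dim}
\dim E_i/N\ge\nu(O_i)-3\eta' .
\end{equation}
Suppose that $\sum_jf_j=0$ with $f_j\in E_j$, and let $i$ maximize $Q_t(f_i)$. Then
\[
(1-e^{-\delta/\eps})Q_t(f_i)\le I_t^i(f_i)=I^i_t\Big(\sum_{j\ne i}f_j\Big)\le q^2e^{-\delta/\eps}Q_t(f_i),
\]
so all the $f_j$ vanish when $\sigma$ is small. The sum of the $E_i$ is therefore direct, and their dimensions add up to at most $N$. Together with \eqref{eq:dim} and $\sum_i\nu(O_i)=1$, this gives $\dim E_i/N\le\nu(O_i)+\eta$. Let $E_0$ be any complement.
\end{proof}

\section{Discussion}
For polynomial drifts, the spectral gap limits learning only when the degree is at least of order $\sigma^{-2}$. Below the critical degree, the bottleneck is extrapolation from the explored part of the well, and its cost is the activation energy $\A(c)$. The same obstacle problem gives the contraction rate at each point, the value of restarts, and the share of parameter space belonging to each well.

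The results of Sections \ref{sec:rate}--\ref{sec:restart} are exact on the exponential scale, and we have not determined prefactors. We have also excluded the level $h=H_1$, at which the answer depends on whether the transition has occurred. Theorem \ref{thm:pathwise} holds for non-reversible and transient systems, but we have identified the occupation profile only for gradient drifts, and past the first transition only for two wells. Any further computation of a profile would give exact contraction rates through Theorem \ref{thm:rate}.

\appendix
\section{Some notes on pluripotential theory}\label{sec:pluri}
We use two classical inequalities. For a convex body $K'\subset\R^d$ and $f\in\Pn$, Markov's inequality \cite{Wi} states that
\begin{equation}\label{eq:markov}
\|\nabla f\|_{K'}\le\frac{4n^2}{\operatorname{width}K'}\,\|f\|_{K'} .
\end{equation}
The real unit ball is not pluripolar, so its extremal function has logarithmic growth \cite[Chapter 5]{Kl}. After scaling, for $v\in\mathcal L$ and a real ball $B$ with centre $x$ and radius $r$,
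\begin{equation}\label{eq:BW}
v(z)\le\sup_Bv+\log(1+|z-x|/r)+C_d,\qquad z\in\C^d .
\end{equation}

Let $D$ be continuous on $K$. Then $-\Env D/2c$ is the weighted extremal function of $K$ with external field $-D/2c$. The \emph{equilibrium measure} $\nu$ is the complex Monge--Amp\`ere measure of its upper semicontinuous regularization, normalized to have mass one. It is carried by $K$.

\begin{thm}[Siciak \cite{Si}; see also {\cite[Appendix B]{ST}}]\label{thm:siciak}
Let $\Phi_n(x)=\sup\{|f(x)|:\deg f\le n,\ \|f\|_{n,D}\le1\}$. Then $-(2c/n)\log\Phi_n\ge\Env D$ for every $n$, and $-(2c/n)\log\Phi_n\to\Env D$ pointwise.
\end{thm}

The two statements together give $-(2c/n)\log\sup_Z\Phi_n\to\inf_Z\Env D$ for any non-empty $Z\subset K$. At real points, real polynomials give the same $\Phi_n$ as complex ones: multiply $f$ by a phase and take its real part.

\begin{thm}[Berman \& Boucksom {\cite[Theorems A and B]{BB}}]\label{thm:BB}
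Let $\mathcal B_n(F)$ be the unit ball of $\|\cdot\|_{n,F}$ in the space of complex polynomials of degree at most $n$. For continuous $\phi$ on $K$ and $\tau\in\R$, the limit
\[
G(\tau)=\lim_{n\to\infty}\frac c{nN}\log\frac{\operatorname{vol}\mathcal B_n(D-\tau\phi)}{\operatorname{vol}\mathcal B_n(D)}
\]
exists, and $G'(0)=\int\phi\,d\nu$.
\end{thm}

\begin{thm}[{\cite[Theorem 3.2.12]{Ho2}}; H\"ormander--Bombieri {\cite[Theorem 4.4.4]{Ho}}]\label{thm:hormander}
\leavevmode
\begin{enumerate}[(a)]
\item A sequence of plurisubharmonic functions on $\C^d$ which is locally uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\mathrm{loc}}$ to a plurisubharmonic function.
\item If $\varphi\not\equiv-\infty$ is plurisubharmonic on $\C^d$, there is an entire function $g\not\equiv0$ with $\int_{\C^d}|g|^2e^{-\varphi}(1+|z|^2)^{-3d}<\infty$.
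\end{enumerate}
\end{thm}

\begin{thebibliography}{99}\small
\bibitem{APS} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{Adv. Neural Inf. Process. Syst.} 24, 2011.
\bibitem{AM} Z.~P. Adams and S.~Mukherjee. Meta-posterior consistency for the Bayesian inference of metastable systems. arXiv:2408.01868, 2024.
\bibitem{BDM} D.~Batenkov, L.~Demanet, and H.~N. Mhaskar. Stable soft extrapolation of entire functions. \emph{Inverse Problems} 35, 2019.
\bibitem{BB} R.~Berman and S.~Boucksom. Growth of balls of holomorphic sections and energy at equilibrium. \emph{Invent. Math.} 181, 2010.
\bibitem{BO} R.~Berman and J.~Ortega-Cerd\`a. Sampling of real multivariate polynomials and pluripotential theory. \emph{Amer. J. Math.} 140, 2018.
\bibitem{BLPW} T.~Bloom, N.~Levenberg, F.~Piazzon, and F.~Wielonsky. Bernstein--Markov: a survey. arXiv:1512.00739, 2015.
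\bibitem{CN} D.~Coman and S.~Nivoche. Plurisubharmonic functions with singularities and affine invariants for finite sets in $\C^n$. \emph{Math. Ann.} 322, 2002.
\bibitem{PKL} V.~H. de la Pe\~na, M.~J. Klass, and T.~L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.} 32, 2004.
\bibitem{DT} L.~Demanet and A.~Townsend. Stable extrapolation of analytic functions. \emph{Found. Comput. Math.} 19, 2019.
\bibitem{Eckl} T.~Eckl. Nagata's conjecture: proof and formalization by Open AI. arXiv:2612.02169, 2026.
\bibitem{FW} M.~I. Freidlin and A.~D. Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, 3rd edition, 2012.
\bibitem{GR} M.~Giordano and K.~Ray. Nonparametric Bayesian inference for reversible multidimensional diffusions. \emph{Ann. Statist.} 50, 2022.
\bibitem{Ho} L.~H\"ormander. \emph{An Introduction to Complex Analysis in Several Variables}. North-Holland, 3rd edition, 1990.
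\bibitem{Ho2} L.~H\"ormander. \emph{Notions of Convexity}. Birkh\"auser, 1994.
\bibitem{JLMV} A.~Jayakumar, A.~Y. Lokhov, S.~Misra, and M.~Vuffray. Discrete distributions are learnable from metastable samples. arXiv:2410.13800, 2024.
\bibitem{Kl} M.~Klimek. \emph{Pluripotential Theory}. Oxford University Press, 1991.
\bibitem{Ku} Yu.~Kutoyants. \emph{Identification of Dynamical Systems with Small Noise}. Kluwer, 1994.
\bibitem{MS} G.~Menz and A.~Schlichting. Poincar\'e and logarithmic Sobolev inequalities by decomposition of the energy landscape. \emph{Ann. Probab.} 42, 2014.
\bibitem{NJZ} A.~Narayan, J.~D. Jakeman, and T.~Zhou. A Christoffel function weighted least squares algorithm for collocation approximations. \emph{Math. Comp.} 86, 2017.
\bibitem{NR} R.~Nickl and K.~Ray. Nonparametric statistical inference for drift vector fields of multi-dimensional diffusions. \emph{Ann. Statist.} 48, 2020.
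\bibitem{OAI} OpenAI. Nagata's conjecture for plane curves. Preprint, github.com/openai/math, 2026.
\bibitem{ST} E.~B. Saff and V.~Totik. \emph{Logarithmic Potentials with External Fields}, with Appendix B by T.~Bloom. Springer, 1997.
\bibitem{Si} J.~Siciak. Extremal plurisubharmonic functions in $\C^N$. \emph{Ann. Polon. Math.} 39, 1981.
\bibitem{Sim} M.~Simchowitz, H.~Mania, S.~Tu, M.~I. Jordan, and B.~Recht. Learning without mixing: towards a sharp analysis of linear system identification. \emph{Conference on Learning Theory}, 2018.
\bibitem{Wa} M.~Waldschmidt. Propri\'et\'es arithm\'etiques de fonctions de plusieurs variables II. In \emph{S\'eminaire Pierre Lelong 1975/76}, Lecture Notes in Math. 578. Springer, 1977.
\bibitem{Wi} D.~R. Wilhelmsen. A Markov inequality in several dimensions. \emph{J. Approx. Theory} 11, 1974.
\end{thebibliography}

\end{document}
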